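\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=30mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\rd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}

\title{When One Prior Gives Admissible Minimax Estimators\\
of Both a Normal Mean and a Normal Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the normal model with $p$ unknown means, a common unknown variance and $n$ residual
degrees of freedom, with scaled quadratic loss for the mean and entropy loss for the variance.
Maruyama (2026) studied priors that yield minimax generalized Bayes estimators of both parameters.
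We ask when the two estimators can also be admissible, and prove that such a prior exists if and
only if $(p-4)(n-2)\ge 8$. No symmetry, smoothness or hierarchical form is assumed of the prior.
When $(p-4)(n-2)<8$, a Stein paradox occurs between the mean and the variance: every pair of
minimax estimators is inadmissible under the sum of the two losses, even if each is admissible by
itself. This remains true for all pairs whose two maximum risks are within a positive margin,
depending only on $p$ and $n$, of the minimax values.

\medskip\noindent
\textbf{MSC:} Primary 62C15; secondary 62C20.\\
\textbf{Keywords:} Admissibility, minimaxity, generalized Bayes, Stein's paradox, unknown variance.
\end{abstract}

\section{Introduction}
Suppose that we observe $X\sim\mathcal N_p(\theta,\sigma^2I_p)$ and, independently,
$S\sim\sigma^2\chi^2_n$, where $p,n\ge1$ and neither $\theta$ nor $\sigma^2$ is known. This is the
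canonical form of the normal linear model. Put $\eta=1/\sigma^2$ and $W=\|X\|^2/S$. Estimates
$d\in\R^p$ of $\theta$ and $\delta>0$ of $\sigma^2$ are evaluated by
\begin{equation}\label{losses}
 L_1=\eta\|d-\theta\|^2,\qquad L_2=\ell(\eta\delta),\qquad\text{where }\ \ell(r)=r-\log r-1 ,
\end{equation}
with risks $R_1$ and $R_2$. The usual estimators $X$ and $S/n$ are minimax, with constant risks
$p$ and $R_0=E[\ell(\chi^2_n/n)]$. The first is inadmissible for $p\ge3$ \citep{JS61}. The second
is inadmissible for every $p$, being dominated by $\min\{S/n,(\|X\|^2+S)/(p+n)\}$ \citep{Stein64}.

Improvements on $X$ and on $S/n$ have mostly been developed separately. A Bayesian analysis,
however, uses one prior and reports both estimates from one posterior. \citet{MS05,MS06} found a
family of priors under which the two generalized Bayes estimators are
\begin{equation}\label{simple}
 \Bigl(1-\frac{\alpha}{\alpha+1+W}\Bigr)X,\qquad
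 \Bigl(1-\frac{\alpha}{\alpha+1+W}\Bigr)\frac Sn .
\end{equation}
The first is minimax for $0<\alpha\le2(p-2)/(n+2)$, and \citet{M26} proved that the second is
minimax for
\[
 0<\alpha\le\alpha_*=\frac{\sqrt{(n+2)^2+16p}-(n+2)}{2n}.
\]
Minimaxity of the pair under a weighted sum of the losses, which arises as a Kullback--Leibler
loss in prediction, was studied by \citet{MS12}.

These results do not provide admissibility. In fact $\alpha_*<p/n$ unless $p=n=1$. For
$\alpha<p/n$ the variance estimator in \eqref{simple} exceeds $(\|X\|^2+S)/(p+n)$ when $W$ is
small, so Stein's truncation improves it again. This raises the question whether any prior makes
both estimators minimax and admissible. We answer it for all $p$ and $n$. By a prior we mean any
nonzero Borel measure on the parameter space, proper or not, with finite marginal density.
Admissibility is always among all estimators.

\begin{theorem}\label{thm:main}
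Let $p,n\ge1$ and $c>0$. For the losses \eqref{losses}, the following are equivalent.
\begin{enumerate}
\item[(i)] $(p-4)(n-2)\ge8$.
\item[(ii)] There is a prior whose generalized Bayes estimators of $\theta$ and of $\sigma^2$ are
both admissible and both minimax.
\item[(iii)] There are a minimax estimator $d$ of $\theta$ and a minimax estimator $\delta$ of
$\sigma^2$ such that $(d,\delta)$ is admissible under $L_1+cL_2$.
\end{enumerate}
\end{theorem}

Condition (i) fails whenever $p\le4$ or $n\le2$. In the other cases it reads as follows.
\[
\begin{array}{c|ccccc}
 p&5&6&7&8,\dots,11&\ge12\\ \hline
 \text{smallest }n&10&6&5&4&3
\end{array}
\]
When (i) fails, the obstruction persists if minimaxity is slightly relaxed.

\begin{theorem}\label{thm:gap}
Suppose $(p-4)(n-2)<8$. There is an $\epsilon>0$, depending only on $p$ and $n$, such that the
following holds for all estimators $d$ and $\delta$ with
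\begin{equation}\label{near}
 \sup_{\theta,\eta}R_1(\theta,\eta;d)\le p+\epsilon,\qquad
 \sup_{\theta,\eta}R_2(\theta,\eta;\delta)\le R_0+\epsilon .
\end{equation}
\begin{enumerate}
\item[(a)] If $d$ and $\delta$ are generalized Bayes under the same prior, then $\delta$ is
inadmissible under $L_2$.
\item[(b)] Whether or not they are generalized Bayes, $(d,\delta)$ is inadmissible under
$L_1+cL_2$ for every $c>0$.
\end{enumerate}
\end{theorem}

Condition (i) is the same as $p/n\le2(p-2)/(n+2)$. The two sides of this inequality are the two
bounds on $\alpha$ met above, one from Stein's truncation and one from minimaxity for the mean.
Theorem \ref{thm:gap} says that no prior escapes the conflict seen in the family \eqref{simple}.

The positive half of Theorem \ref{thm:main} uses the prior of \citet{BZ74}, about which much is
known. Its variance estimator is minimax, and \citet{Proskin85} proved admissibility of the version
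for quadratic loss. Its mean estimator is minimax under (i) by \citet{LT73} and admissible by
\citet{MS23}. We add admissibility of the pair under $L_1+cL_2$. The strict form of (i) appears in
\citet{MS21}, as the condition under which a hierarchical family of conditionally proper priors
meets a sufficient condition for minimaxity of the mean estimator. All of these works concern
particular families of priors. Our main contribution is the necessity of (i) over all priors and
all estimators.

The paper is arranged as follows. Section \ref{sec:Bayes} expresses both estimators through one
marginal $m(x,s)$ and shows that every admissible pair with finite risk has such an expression.
Section \ref{sec:minimax} shows that minimaxity of both estimators limits how fast $m$ can decrease
in $s$. Section \ref{sec:adm} shows that slow decrease makes the variance estimator inadmissible,
and completes the proofs.

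\section{Bayesianity}\label{sec:Bayes}
Write $N=p+n$, $\cZ=\R^p\times(0,\infty)$, $\omega=(\theta,\eta)$, $\omega_0=(0,1)$ and $V=\eta S$.
The letter $C$ denotes a finite positive constant whose value may change. With respect to
$\rd\mu=s^{n/2-1}\rd x\,\rd s$, the density of $(X,S)$ is
\[
 f_\omega(x,s)=K\eta^{N/2}\exp\{-\eta(\|x-\theta\|^2+s)/2\},
\]
where $K$ depends only on $p$ and $n$. Let $\pi$ be a prior, so that
$m_\pi=\int f_\omega\,\pi(\rd\omega)$ is finite on $\cZ$. The generalized Bayes estimators are
$E[\eta\theta\mid x,s]/E[\eta\mid x,s]$ and $1/E[\eta\mid x,s]$. As in \citet{M26}, they equal
\begin{equation}\label{bayes}
 \hat\theta_m=x+\frac{\nabla_x\log m}{\hat\eta_m},\qquad
 \hat\sigma^2_m=\frac1{\hat\eta_m},\qquad\text{where }\ \hat\eta_m=-2\frac{\partial}{\partial s}\log m,
\end{equation}
with $m=m_\pi$. We also denote them by $\hat\theta_\pi$, $\hat\sigma^2_\pi$ and $\hat\eta_\pi$.

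To accommodate limits of priors, we use the word \emph{marginal} for any function
\begin{equation}\label{marginal}
 m(x,s)=\int\exp\{\xi^\top x-\eta(\|x\|^2+s)/2\}\,P(\rd\xi,\rd\eta)
\end{equation}
that is finite on $\cZ$, where $P$ is a measure on $\R^p\times[0,\infty)$ with $P(\eta>0)>0$. Every
$m_\pi$ has this form, with $\xi=\eta\theta$, and \eqref{bayes} defines estimators for every
marginal. Two properties will be used repeatedly.

\emph{Convexity.} The function $\Lambda(x,t)=\log m(x,t-\|x\|^2)$ is a log-Laplace transform. It is
therefore smooth and convex on the open convex set $\cD=\{(x,t):t>\|x\|^2\}$, and
\begin{equation}\label{gradient}
 \nabla\Lambda=(\hat\eta_m\hat\theta_m,\,-\hat\eta_m/2).
\end{equation}
For the same reason, $\log(\hat\eta_mm)$ is convex in $(x,t)$.

\emph{Invariance.} For $b\in\R^p$ and $\tau>0$, the function $m^{b,\tau}(x,s)=m(b+\tau x,\tau^2s)$
is again a marginal. The risks of its estimators at $(\theta,\sigma^2)$ equal those of the
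estimators of $m$ at $(b+\tau\theta,\tau^2\sigma^2)$. In particular, the maximum risks are the same.

Let $\nu$ be a finite prior. The \emph{regret} of an estimator with finite $\nu$-integrated risk is
the excess of that integrated risk over the integrated risk of the Bayes estimator. Taking
posterior expectations shows that the regrets under $L_2$ and under $L_1+cL_2$ are, respectively,
\begin{equation}\label{regret}
 \int\ell(\hat\eta_\nu\delta)\,m_\nu\,\rd\mu,\qquad
 \int\bigl\{\hat\eta_\nu\|d-\hat\theta_\nu\|^2+c\,\ell(\hat\eta_\nu\delta)\bigr\}m_\nu\,\rd\mu .
\end{equation}
The next lemma is a version of the necessary condition of \citet{Stein55}.

\begin{lemma}\label{lem:stein}
Under $L_2$ or under $L_1+cL_2$, let $\mathsf a$ be an admissible estimator with finite risk. For
every $\epsilon>0$ there is a finitely supported prior $\nu$ with $\nu(\{\omega_0\})=1$ under which
the regret of $\mathsf a$ is less than $\epsilon$.
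\end{lemma}

\begin{proof}
Both losses are continuous and convex in the action, with compact sublevel sets. Compactify the
action space by one point, at which the loss is $+\infty$. Since the model is dominated, the
randomized estimators form a compact space on which each risk $R(\omega;\cdot)$ is lower
semicontinuous (\citealp{LeCam55}; \citealp[Appendix]{Brown86}). By Jensen's inequality, a
randomized estimator with finite risk may be replaced by its mean.

Let $r(\omega)=R(\omega;\mathsf a)-\epsilon1\{\omega=\omega_0\}$. By admissibility, the closed sets
$\{R(\omega;\cdot)\le r(\omega)+1/j\}$, indexed by $\omega$ and $j\ge1$, have empty intersection.
Hence so do finitely many of them. Thus, for some finite set $F\ni\omega_0$, the vector
$(r(\omega))_{\omega\in F}$ lies outside the closure of the convex set
\[
 \{y\in\R^F:\ y_\omega\ge R(\omega;\mathsf a')\text{ on }F\text{ for some estimator }\mathsf a'\}.
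\]
Strict separation gives weights $\nu_\omega\ge0$ with
$\sum_F\nu_\omega r(\omega)<\sum_F\nu_\omega R(\omega;\mathsf a')$ for all $\mathsf a'$ with finite
risk. Taking $\mathsf a'=\mathsf a$ shows that $\nu_{\omega_0}>0$, so we may normalize it to $1$.
Now take for $\mathsf a'$ the Bayes estimator under $\nu$. It has finite risk because its values
lie in a compact set.
\end{proof}

\begin{lemma}\label{lem:complete}
If $(d,\delta)$ has finite risk and is admissible under $L_1+cL_2$, then
$(d,\delta)=(\hat\theta_m,\hat\sigma^2_m)$ almost everywhere for some marginal $m$.
\end{lemma}

\begin{proof}
We follow the Laplace transform argument of \citet{Brown71} and \citet{BS78}. Take priors $\nu_k$
from Lemma \ref{lem:stein} with regrets tending to $0$, and let $\Lambda_k$ correspond to
$m_{\nu_k}$. Since $m_{\nu_k}\ge f_{\omega_0}$, \eqref{regret} and \eqref{gradient} show that, along
a subsequence,
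\[
 \nabla\Lambda_k\to\bigl(d/\delta,\,-1/(2\delta)\bigr)\quad\text{almost everywhere in }\cD .
\]
Given a point of $\cD$, choose finitely many points of convergence $z_i$ whose convex hull contains
a ball of some radius $2r$ about it. Let $z$ lie in the concentric ball of radius $r$. For some
$i$,
\[
 r\|\nabla\Lambda_k(z)\|\le\nabla\Lambda_k(z)^\top(z_i-z)\le\nabla\Lambda_k(z_i)^\top(z_i-z),
\]
where the second inequality is monotonicity of the gradient of a convex function. So the gradients
are locally bounded uniformly in $k$. The same is then true of $\Lambda_k-\Lambda_k(z_0)$, where
$z_0=(0,1)$.

Let $P_k$ be the posterior distribution of $(\eta\theta,\eta)$ under $\nu_k$ at $(x,s)=(0,1)$. Then
\[
 \exp\{\Lambda_k(x,t)-\Lambda_k(z_0)\}=\int\exp\{\xi^\top x-\eta(t-1)/2\}\,P_k(\rd\xi,\rd\eta).
\]
Local boundedness on the open set $\cD$ makes $(P_k)$ tight and each of these integrands uniformly
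integrable. Along a further subsequence, $P_k$ converges weakly to some $P_\infty$ on
$\R^p\times[0,\infty)$, and the transforms converge on $\cD$. By convexity, the gradients of their
logarithms also converge. Take $P=e^{\eta/2}P_\infty$ in \eqref{marginal}. Then
$\nabla\Lambda=(d/\delta,-1/(2\delta))$ almost everywhere. This implies $P(\eta>0)>0$, and
\eqref{gradient} gives the assertion.
\end{proof}

We close the section with the prior $\pi_*$ of \citet{BZ74}. Under it,
\begin{equation}\label{BZprior}
 \theta\mid\zeta,\eta\sim\mathcal N_p\bigl(0,(\zeta^{-1}-\eta^{-1})I_p\bigr),\qquad
 (\zeta,\eta)\sim\frac{\rd\zeta\,\rd\eta}{\zeta\eta}\quad\text{on }0<\zeta<\eta .
\end{equation}
Given $(\zeta,\eta)$, we have $X\sim\mathcal N_p(0,\zeta^{-1}I_p)$ and
$E[\eta\theta\mid\zeta,\eta,x,s]=(\eta-\zeta)x$. With $w=\|x\|^2/s$ and $x\ne0$,
\begin{equation}\label{BZmarginal}
\begin{split}
 m_{\pi_*}(x,s)&=K\iint_{\zeta<\eta}\zeta^{p/2-1}\eta^{n/2-1}e^{-(\zeta\|x\|^2+\eta s)/2}\,\rd\zeta\,\rd\eta\\
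 &\propto s^{-n/2}\|x\|^{-p}I(w),\qquad I(w)=\int_0^wy^{p/2-1}(1+y)^{-N/2}\,\rd y .
\end{split}
\end{equation}
Put $h(w)=2wI'(w)/I(w)$. By \eqref{bayes}, the generalized Bayes estimators are
\begin{equation}\label{BZpair}
 \hat\theta_*=\Bigl(1-\frac1W\,\frac{p-h(W)}{n+h(W)}\Bigr)X,\qquad
 \hat\sigma^2_*=\frac{S}{n+h(W)} .
\end{equation}

\section{Minimaxity}\label{sec:minimax}
We first recall why the estimators \eqref{BZpair} are minimax. The argument for the variance is
that of \citet{Kubokawa94}.

\begin{theorem}[\citealp{BZ74,LT73}]\label{thm:BZminimax}
The estimator $\hat\sigma^2_*$ is minimax for all $p$ and $n$. The estimator $\hat\theta_*$ is
minimax if $(p-4)(n-2)\ge8$.
\end{theorem}

\begin{proof}
Since
\[
 \frac2{h(w)}=\int_0^1\lambda^{p/2-1}\Bigl(\frac{1+w}{1+\lambda w}\Bigr)^{N/2}\rd\lambda ,
\]
$h$ decreases from $p$ to $0$, and $(p-h)/(n+h)$ increases from $0$ to $p/n$. By
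\citet{Baranchik70}, $\{1-\psi(W)/W\}X$ is minimax if $\psi$ is nondecreasing and
$0\le\psi\le2(p-2)/(n+2)$. This proves the second assertion.

By \eqref{BZmarginal}, the posterior law of $(\zeta\|x\|^2,\eta s)$ is that of independent
$\chi_p^2$ and $\chi_n^2$ variables, conditioned on their ratio being less than $w$. Hence
$n+h(w)=E_{\omega_0}[V\mid W\le w]$. Put $g=1/(n+h)$, which increases to $1/n$. Then
$\ell(V/n)-\ell(g(W)V)=\int_W^\infty\{V-1/g(w)\}g'(w)\,\rd w$, and so
\[
 R_0-R_2(\omega;\hat\sigma^2_*)=\int_0^\infty g'(w)P_\omega(W\le w)
 \bigl\{E_\omega[V\mid W\le w]-E_{\omega_0}[V\mid W\le w]\bigr\}\rd w .
\]
By the monotone likelihood ratio of the noncentral chi-square family,
$P_\omega(\eta\|X\|^2\le wv)/P(\chi_p^2\le wv)$ is nondecreasing in $v$. The expression in braces
is therefore nonnegative.
\end{proof}

We now turn to a necessary condition. Let $\cM_\epsilon$ be the set of marginals whose estimators
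\eqref{bayes} satisfy \eqref{near}. It is closed under $m\mapsto m^{b,\tau}$. Define
\begin{equation}\label{beta}
 \beta_0=\frac{2n\max(p-2,0)}{n+2},\qquad\text{so that}\qquad
 \beta_0<p\iff(p-4)(n-2)<8 .
\end{equation}

\begin{theorem}\label{thm:decay}
Let $p,n\ge1$ and $\beta>\beta_0$. There are $\epsilon\in(0,1]$ and $C$, depending only on $p$, $n$
and $\beta$, such that every $m\in\cM_\epsilon$ satisfies
\begin{equation}\label{decay}
 m(x,\tau^2s)\ge C^{-1}\tau^{-n-\beta}\,m(x,s)\qquad\text{for all }(x,s)\in\cZ,\ \tau\ge1 .
\end{equation}
\end{theorem}

The proof needs three lemmas. The first derives from the risk bounds all the regularity that we use.

\begin{lemma}\label{lem:bounds}
There is an $A$, depending only on $p$ and $n$, such that every $m\in\cM_1$ satisfies
\[
 A^{-1}\le s\,\hat\eta_m(x,s)\le A,\qquad \sqrt s\,\|\nabla_x\log m(x,s)\|\le A\qquad\text{on }\cZ .
\]
\end{lemma}

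\begin{proof}
By invariance it suffices to consider $(x,s)=(0,1)$, which corresponds to $z_0=(0,1)\in\cD$. All
constants below depend only on $p$ and $n$. Let $B\subset\cD$ be the closed ball of radius $1/2$
about $z_0$. Under $\omega_0$, the density of $(X,\|X\|^2+S)$ is bounded below on $B$, and
\[
 E_{\omega_0}\bigl[\|\hat\theta_m\|^2+\ell(\hat\sigma^2_m)\bigr]\le p+R_0+2 .
\]
So every ball of radius $1/16$ inside $B$ contains a point $z'$ at which the loss is bounded by a
constant. By \eqref{gradient},
\begin{equation}\label{good}
 \|\nabla\Lambda(z')\|\le C_1,\qquad|\log\hat\eta_m(z')|\le C_1 .
\end{equation}
Let $\|z-z_0\|\le1/4$ and $y=\nabla\Lambda(z)\ne0$. Choose such a $z'$ within $1/16$ of
$z+y/(8\|y\|)$. Monotonicity of $\nabla\Lambda$ gives
\[
 \|y\|/16\le y^\top(z'-z)\le\nabla\Lambda(z')^\top(z'-z)\le3C_1/16 .
\]
Thus $\|\nabla\Lambda\|\le3C_1$ within $1/4$ of $z_0$, which proves both upper bounds.

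It follows that the convex function $\Lambda_1=\log\hat\eta_m+\Lambda-\Lambda(z_0)$ is at most some
$C_2$ within $1/4$ of $z_0$. At a point $z'$ within $1/16$ of $z_0$ satisfying \eqref{good}, it is
at least $-2C_1$. Hence
\[
 \log\hat\eta_m(z_0)=\Lambda_1(z_0)\ge2\Lambda_1(z')-\Lambda_1(2z'-z_0)\ge-4C_1-C_2 .\qedhere
\]
\end{proof}

In the next two lemmas we fix sequences $\sigma_k\to0$ in $(0,1]$ and $m_k\in\cM_{\sigma_k^3}$. For
$(x,v)\in\cZ$ put
\[
 u_k(x,v)=\log\{v^{n/2}m_k(x,\sigma_k^2v)\},\qquad
 \rho_k(x,v)=\frac{n\,\hat\sigma^2_{m_k}(x,\sigma_k^2v)}{\sigma_k^2v}.
\]
By Lemma \ref{lem:bounds} and \eqref{bayes},
\begin{equation}\label{rho}
 n/A\le\rho_k\le nA,\qquad 2v\,\partial_vu_k=n(1-1/\rho_k).
\end{equation}
The risk bound for the variance forces the variance estimator to be close to $S/n$ when $S$ is
small, for most $x$.

\begin{lemma}\label{lem:variance}
We have $\rho_k\to1$ and $\partial_vu_k\to0$ in $L^2_{\mathrm{loc}}(\cZ)$.
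\end{lemma}

\begin{proof}
We use the identity $\ell(\rho V/n)-\ell(V/n)=\ell(\rho)+(V/n-1)(\rho-1)$. With $V\sim\chi^2_n$, let
\[
 D_k(x,t)=E\bigl[\ell(\rho_k(x,e^tV))+(V/n-1)\{\rho_k(x,e^tV)-1\}\bigr].
\]
These functions are uniformly bounded. At $\sigma^2=\sigma_k^2e^t$, the excess of the risk of
$\hat\sigma^2_{m_k}$ over $R_0$ is $E[D_k(X,t)]$, and it is at most $\sigma_k^3$. Average this over
$\theta\sim\mathcal N_p(0,I_p)$. Then $X\sim\mathcal N_p(0,(1+\sigma_k^2e^t)I_p)$, and for fixed $t$
its density tends in $L^1$ to the standard normal density $\varphi_p$. Dominated convergence gives,
for each $a\in(0,1/4]$,
\begin{equation}\label{upperD}
 \limsup_{k\to\infty}\iint D_k(x,t)\,e^{-a|t|}\varphi_p(x)\,\rd t\,\rd x\le0 .
\end{equation}

Fix $x$, substitute $y=t+\log V$, and write $\rho=\rho_k(x,e^y)$. Then
\[
 \int D_k(x,t)e^{-a|t|}\rd t
 =\int\Bigl\{\ell(\rho)\,E\bigl[e^{-a|y-\log V|}\bigr]
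 +(\rho-1)\,E\bigl[(V/n-1)e^{-a|y-\log V|}\bigr]\Bigr\}\rd y .
\]
The first expectation is at least $e^{-a|y|}E[e^{-|\log V|}]$. Since $E[V/n-1]=0$, the second is at
most
\[
 a\,e^{-a|y|}\,E\bigl[|V/n-1|\,|\log V|\,e^{|\log V|/4}\bigr]
\]
in absolute value, and this expectation is finite for $n\ge1$. Also $\ell(\rho)\ge(\rho-1)^2/C$ on
$[n/A,nA]$. Hence, with constants $c_1>0$, $C$ and $C'$ independent of $a$, $k$ and $x$,
\begin{align*}
 \int D_k(x,t)e^{-a|t|}\rd t&\ge\int\{2c_1(\rho-1)^2-Ca|\rho-1|\}e^{-a|y|}\rd y\\
 &\ge c_1\int(\rho-1)^2e^{-|y|/4}\rd y-C'a .
\end{align*}
The last step uses $Ca|\rho-1|\le c_1(\rho-1)^2+C^2a^2/(4c_1)$ and $\int e^{-a|y|}\rd y=2/a$.
Insert this in \eqref{upperD} and let $a\to0$ to obtain the first assertion. The second follows
from \eqref{rho}.
\end{proof}

The risk bound for the mean then restricts the gradient in $x$. Let $\|\cdot\|_2$ denote the norm
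of $L^2(\R^p)$.

\begin{lemma}\label{lem:mean}
Along a subsequence, $\nabla_xu_k$ converges in the sense of distributions on $\cZ$ to a vector
field $G\in L^2_{\mathrm{loc}}(\R^p)$ that does not depend on $v$. For every nonnegative
$\phi\in C_c^\infty(\R^p)$,
\begin{equation}\label{Gineq}
 \Bigl\|\frac{n+2}n\,\phi G-2\nabla\phi\Bigr\|_2\le2\|\nabla\phi\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{bayes},
\[
 \hat\theta_{m_k}(x,\sigma_k^2v)=x+\sigma_k^2\gamma_k(x,v),\qquad\text{where }\
 \gamma_k=\frac vn\,\rho_k\nabla_xu_k .
\]
Lemma \ref{lem:bounds} gives $\|\gamma_k\|\le A^2\sqrt v/\sigma_k$, which justifies the
interchanges of integrals below. At $\sigma^2=\sigma_k^2$, the risk bound for the mean is
\[
 E\bigl[2(X-\theta)^\top\gamma_k(X,V)+\sigma_k^2\|\gamma_k(X,V)\|^2\bigr]\le\sigma_k^3 .
\]
Assume $\phi\not\equiv0$. Let $g_k$ be the density of $\mathcal N_p(0,\sigma_k^2I_p)$, and put
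$q_k=\phi^2*g_k$. Then $\int(x-\theta)g_k(x-\theta)\phi^2(\theta)\,\rd\theta=-\sigma_k^2\nabla q_k(x)$.
Integrating the risk bound against $\phi^2(\theta)\,\rd\theta$ and dividing by $\sigma_k^2$, we get
\[
 E\int\bigl\{q_k\|\gamma_k\|^2-2\nabla q_k^\top\gamma_k\bigr\}\rd x\le\sigma_k\|\phi\|_2^2 ,
\]
where $E$ now refers to $V$ alone. The Cauchy--Schwarz inequality gives
$\|\nabla q_k\|^2/q_k\le4\|\nabla\phi\|^2*g_k$. Completing the square therefore yields
\begin{equation}\label{square}
 E\int\bigl\|\sqrt{q_k}\,\gamma_k-2\nabla\sqrt{q_k}\bigr\|^2\rd x
 \le4\|\nabla\phi\|_2^2+\sigma_k\|\phi\|_2^2 .
\end{equation}
On compact subsets of $\{\phi>0\}$, we have $\sqrt{q_k}\to\phi$ and $\nabla\sqrt{q_k}\to\nabla\phi$
uniformly. Taking $\phi=1$ near a closed ball $B$ shows that $(\gamma_k)$ is bounded in
$L^2(B\times(0,\infty),\rd x\otimes\chi^2_n)$. Pass to a subsequence along which $\gamma_k$
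converges weakly to some $\gamma$ in each of these spaces.

By \eqref{rho}, $\nabla_xu_k$ is bounded in $L^2_{\mathrm{loc}}(\cZ)$. Lemma \ref{lem:variance} then gives
\[
 \nabla_xu_k-n\gamma_k/v=(1-\rho_k)\nabla_xu_k\to0\quad\text{in }L^1_{\mathrm{loc}}(\cZ).
\]
So $\nabla_xu_k\to G=n\gamma/v$ in the sense of distributions. By the same lemma,
$\partial_vG=\lim\nabla_x\partial_vu_k=0$. Thus $\gamma(x,v)=vG(x)/n$.

Apply weak lower semicontinuity of the norm to \eqref{square} on compact subsets of $\{\phi>0\}$,
and let these subsets increase. Since $\phi\ge0$, we have $\nabla\phi=0$ wherever $\phi=0$. Hence
\[
 E\bigl\|(V/n)\phi G-2\nabla\phi\bigr\|_2^2\le4\|\nabla\phi\|_2^2 .
\]
As $E[V]=n$ and $E[V^2]=n(n+2)$, this says that
$\frac{n+2}n\|\phi G\|_2^2\le4\int\phi\,G^\top\nabla\phi\,\rd x$, which is equivalent to
\eqref{Gineq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decay}]
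Let $\phi(x)=\|x\|^{1-p/2}\psi(\log\|x\|)$, where $\psi\in C_c^\infty(\R)$ is nonnegative and is
normalized so that $\int\phi^2\|x\|^{-2}\rd x=1$. In polar coordinates,
\[
 \|\nabla\phi\|_2^2=\frac{(p-2)^2}4+\frac{\int(\psi')^2}{\int\psi^2}.
\]
Dilating $\psi$ makes the last term arbitrarily small. By \eqref{beta}, we can thus fix $\phi$ with
\begin{equation}\label{choice}
 \frac n{n+2}\bigl(p-2+2\|\nabla\phi\|_2\bigr)<\beta .
\end{equation}
The vector field $\phi x/\|x\|^2$ has $L^2$ norm $1$, and integration by parts gives
$\int2\phi\,\nabla\phi^\top x\,\|x\|^{-2}\rd x=-(p-2)$. By the Cauchy--Schwarz inequality and
\eqref{choice}, every $G$ satisfying \eqref{Gineq} obeys
\begin{equation}\label{radial}
 \int x^\top G(x)\frac{\phi^2(x)}{\|x\|^2}\,\rd x
 \ge-\frac n{n+2}\bigl(p-2+2\|\nabla\phi\|_2\bigr)>-\beta .
\end{equation}

Let $\varpi(x,v)$ be the product of $\phi^2(x)/\|x\|^2$ and a smooth probability density in $v$
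with compact support in $(0,\infty)$. For a marginal $m$ and $\sigma>0$, define
\[
 J(m,\sigma)=\iint\bigl(x^\top\nabla_xu+2v\,\partial_vu\bigr)\varpi\,\rd x\,\rd v,\qquad
 u(x,v)=\log\{v^{n/2}m(x,\sigma^2v)\}.
\]
We claim that there is a $\sigma\in(0,1]$ such that
\begin{equation}\label{Jbound}
 J(m,\sigma)\ge-\beta\qquad\text{for all }m\in\cM_{\sigma^3}.
\end{equation}
Otherwise, with $\sigma_k=1/k$, there are $m_k\in\cM_{\sigma_k^3}$ with $J(m_k,\sigma_k)<-\beta$.
By Lemmas \ref{lem:variance} and \ref{lem:mean}, a subsequence of $J(m_k,\sigma_k)$ converges to
the left side of \eqref{radial}, which is a contradiction.

Fix this $\sigma$ and put $\epsilon=\sigma^3$. For $m\in\cM_\epsilon$, let
\[
 H(\tau)=\iint\log\{\tau^nv^{n/2}m(\tau x,\tau^2\sigma^2v)\}\,\varpi(x,v)\,\rd x\,\rd v .
\]
Since $m^{0,\tau}\in\cM_\epsilon$, \eqref{Jbound} gives $\tau H'(\tau)=J(m^{0,\tau},\sigma)\ge-\beta$.
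Hence $H(\tau)-H(1)\ge-\beta\log\tau$ for $\tau\ge1$. On the support of $\varpi$, the point
$(x,\sigma^2v)$ stays in a fixed compact subset of $\cZ$. Lemma \ref{lem:bounds}, applied to
$m^{0,\tau}$, therefore gives
\[
 \bigl|H(\tau)-\log\{\tau^nm(0,\tau^2)\}\bigr|\le C
\]
uniformly in $\tau$ and $m$. This proves \eqref{decay} at $(x,s)=(0,1)$. The general case follows
on replacing $m$ by $m^{x,\sqrt s}$.
\end{proof}

\begin{remark}
If $G=\nabla U$ with $U$ smooth, \eqref{Gineq} says that $\exp\{(n+2)U/(2n)\}$ is superharmonic.
For known variance, superharmonicity of the square root of the marginal is the sufficient condition
for minimaxity of \citet{Stein81}. Here its analogue appears in the limit as a necessary condition.
The test function in \eqref{choice} is the usual near-extremal function for Hardy's inequality.
\end{remark}

\section{Admissibility}\label{sec:adm}
Stein's truncation applies to scale equivariant estimators with a given centre of shrinkage. The
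following criterion needs neither equivariance nor a centre.

\begin{theorem}\label{thm:inadm}
Let $\delta$ be an estimator of $\sigma^2$ with finite risk. Suppose that, for some $A>0$ and
$\tau>1$,
\begin{equation}\label{criterion}
 \delta(x,s)\ge\frac sA,\qquad
 \int_s^{\tau^2s}\frac{\rd s'}{\delta(x,s')}\le2N\log\tau-4\qquad\text{for all }(x,s)\in\cZ .
\end{equation}
Then $\delta$ is inadmissible under $L_2$.
\end{theorem}

\begin{proof}
Let $\nu$ be a finitely supported prior with $\nu(\{\omega_0\})=1$. By Lemma \ref{lem:stein}, it is
enough to bound the regret of $\delta$ below by a positive constant that does not depend on $\nu$.
The function
\[
 F(x,s)=s^{N/2}m_\nu(x,s)
 =K\sum_\omega\nu(\{\omega\})\,(\eta s)^{N/2}e^{-\eta s/2}e^{-\eta\|x-\theta\|^2/2}
\]
tends to $0$ outside compact subsets of $\cZ$. So it attains its maximum $F_*$ at some point
$(x_*,s_*)$, and $F_*\ge F(0,1)\ge Ke^{-1/2}$.

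Replace $\delta(x,s)$ by $\delta(x_*+\sqrt{s_*}\,x,s_*s)/s_*$, and replace $\nu$ by its image under
$(\theta,\eta)\mapsto((\theta-x_*)/\sqrt{s_*},s_*\eta)$. This preserves \eqref{criterion}, the
regret and the value $F_*$, and it moves the maximum to $(0,1)$. At that point
$\nabla_xm_\nu=0$ and $\hat\eta_\nu=N$. The convex function $\Lambda$ lies above its tangent plane
there, so
\begin{equation}\label{sandwich}
 F_*\exp\{-N(\|x\|^2+s-1)/2\}\le m_\nu(x,s)\le F_*s^{-N/2}\qquad\text{on }\cZ .
\end{equation}
For $\|x\|^2\le2/N$ it follows that
\[
 \int_1^{\tau^2}\hat\eta_\nu(x,s)\,\rd s=2\log\frac{m_\nu(x,1)}{m_\nu(x,\tau^2)}\ge2N\log\tau-2 .
\]
Subtract the second inequality in \eqref{criterion}, and use $1/\delta\le A$ for $s\ge1$, to get
\[
 2\le\int_1^{\tau^2}\frac{\hat\eta_\nu\delta-1}{\delta}\,\rd s
 \le A\int_1^{\tau^2}(\hat\eta_\nu\delta-1)_+\,\rd s .
\]
Now $\ell(r)\ge\ell(1+(r-1)_+)$, and $\ell$ is convex and increasing on $[1,\infty)$. By Jensen's
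inequality,
\[
 \int_1^{\tau^2}\ell(\hat\eta_\nu\delta)\,\rd s
 \ge(\tau^2-1)\,\ell\Bigl(1+\frac2{A(\tau^2-1)}\Bigr)>0\qquad\text{for }\|x\|^2\le2/N .
\]
On the set $\{\|x\|^2\le2/N,\ 1\le s\le\tau^2\}$, \eqref{sandwich} bounds $s^{n/2-1}m_\nu$ below by
a positive constant depending only on $p$, $n$ and $\tau$. The first integral in \eqref{regret} is
thus bounded below as required.
\end{proof}

In the other direction, the prior $\pi_*$ gives an admissible pair in every dimension.

\begin{theorem}\label{thm:BZadm}
For all $p,n\ge1$ and $c>0$, the pair $(\hat\theta_*,\hat\sigma^2_*)$ in \eqref{BZpair} has bounded
risk and is admissible under $L_1+cL_2$. In particular, each of its components is admissible.
\end{theorem}

\begin{proof}
In this proof $E$ denotes posterior expectation under \eqref{BZprior}, and constants depend only on
$p$, $n$ and $c$. Put $Y=\zeta(\|x\|^2+s)$ and $V=\eta s$. By \eqref{BZmarginal}, the posterior
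density of $(Y,V)$ is proportional to
\[
 y^{p/2-1}v^{n/2-1}\exp\Bigl\{-\frac12\Bigl(v+\frac{wy}{1+w}\Bigr)\Bigr\}\,1\{y<(1+w)v\}.
\]
The integral of this function is at least $\iint_{y<v}y^{p/2-1}v^{n/2-1}e^{-(v+y)/2}\,\rd y\,\rd v$.
On its support, $v+wy/(1+w)\ge\max(v,y)$. So, uniformly in $(x,s)$, the posterior density is at most
\[
 Cy^{p/2-1}v^{n/2-1}e^{-(y+v)/4}.
\]
Every posterior moment of $Y$, $V$ and $T=|\log Y|+|\log V|$ is therefore bounded uniformly in
$(x,s)$. Since $n\le E[V]\le N$ and $\hat\theta_*=x-xE[Y]/\{(1+w)E[V]\}$, we have
$\|\hat\theta_*-x\|\le C\sqrt s$ and $s/N\le\hat\sigma_*^2\le s/n$. Hence the risk is bounded.

For $0<a\le1$ put $M=a^{-1/a}\ge1$, and for $r\ge0$ define
\[
 q_a(r)=(1+r)^{-a}(1+r/M)^{-3},\qquad
 b_a(r)=-\frac{q_a'(r)}{q_a(r)}=\frac a{1+r}+\frac3{M+r}.
\]
Let $\nu_a$ be the prior obtained by multiplying \eqref{BZprior} by $q_a(r)$, where
$r=|\log\zeta|+|\log\eta|$. It is finite, and $\nu_a\ge\nu_1$.

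Put $r_0=|\log(\|x\|^2+s)|+|\log s|$, so that $|r-r_0|\le T$. Between $r_0$ and $r$, the function
$q_a$ changes by a factor of at most $(1+T)^4$, and $b_a$ by a factor of at most $1+T$. With
$Q=q_a(r)/q_a(r_0)$, we thus have
\begin{equation}\label{Q}
 (1+T)^{-4}\le Q\le(1+T)^4,\qquad|Q-1|\le b_a(r_0)(1+T)^6 .
\end{equation}
The Bayes quantities under $\nu_a$ are
\[
 m_{\nu_a}=q_a(r_0)E[Q]\,m_{\pi_*},\qquad
 \hat\eta_{\nu_a}=\frac{E[QV]}{sE[Q]},\qquad
 \hat\theta_{\nu_a}=x-\frac{E[QY]}{(1+w)E[QV]}\,x .
\]
By Markov's inequality, $T\le C$ with posterior probability at least $1/2$. Together with \eqref{Q}
and the moment bounds, this shows that $E[Q]$ and $E[QV]$ lie in $[C^{-1},C]$. Also, $E[Q]-1$,
$E[QV]-E[V]$ and $E[QY]-E[Y]$ are at most $Cb_a(r_0)$ in absolute value. Since $w/(1+w)^2\le1$, it
follows that
\begin{align*}
 \bigl\{\hat\eta_{\nu_a}\|\hat\theta_*-\hat\theta_{\nu_a}\|^2
 +c\,\ell(\hat\eta_{\nu_a}\hat\sigma^2_*)\bigr\}m_{\nu_a}
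 &\le C\,b_a^2(r_0)q_a(r_0)\,m_{\pi_*}\\
 &\le C\,E[b_a^2(r)q_a(r)]\,m_{\pi_*}.
\end{align*}
The last step uses $b_a^2(r)q_a(r)\ge(1+T)^{-6}b_a^2(r_0)q_a(r_0)$. By \eqref{regret} and Fubini's
theorem, the regret under $\nu_a$ is at most a constant times
\begin{align*}
 \iint b_a^2(r)q_a(r)\frac{\rd\zeta\,\rd\eta}{\zeta\eta}
 &\le4\int_0^\infty b_a^2(r)q_a(r)\,r\,\rd r\\
 &\le8a^2\int_0^\infty\frac{\rd r}{(1+r)^{1+a}}
 +72M^{-a}\int_0^\infty\frac{y^{1-a}}{(1+y)^5}\,\rd y\le32a .
\end{align*}

Suppose that some pair dominated $(\hat\theta_*,\hat\sigma_*^2)$. The loss is strictly convex and
the sampling distributions have the same null sets, so the average of the two pairs would have
strictly smaller risk than $(\hat\theta_*,\hat\sigma_*^2)$ at every $\omega$. Denote this risk
reduction by $\Delta(\omega)>0$. Then
\[
 0<\int\Delta\,\rd\nu_1\le\int\Delta\,\rd\nu_a\le Ca\qquad\text{for all }a\in(0,1],
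\]
which is impossible. Finally, an improvement on either component would improve the pair.
\end{proof}

We can now prove the theorems of the introduction.

\begin{proof}[Proof of Theorem \ref{thm:gap}]
By \eqref{beta}, $\beta=(\beta_0+p)/2$ lies strictly between $\beta_0$ and $p$. Take $\epsilon$ and
$C$ from Theorem \ref{thm:decay}, and let $m\in\cM_\epsilon$. Lemma \ref{lem:bounds} gives
$\hat\sigma^2_m\ge s/A$. By \eqref{bayes} and \eqref{decay},
\[
 \int_s^{\tau^2s}\frac{\rd s'}{\hat\sigma^2_m(x,s')}=2\log\frac{m(x,s)}{m(x,\tau^2s)}
 \le2(n+\beta)\log\tau+2\log C .
\]
Since $n+\beta<N$, \eqref{criterion} holds for large $\tau$. By Theorem \ref{thm:inadm},
$\hat\sigma^2_m$ is inadmissible for every $m\in\cM_\epsilon$. This contains (a).

For (b), suppose that $(d,\delta)$ satisfies \eqref{near} and is admissible under $L_1+cL_2$. By
Lemma \ref{lem:complete}, it equals $(\hat\theta_m,\hat\sigma^2_m)$ almost everywhere for some
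marginal $m$, and then $m\in\cM_\epsilon$. So some $\delta'$ dominates $\delta$. But then
$(d,\delta')$ dominates $(d,\delta)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If (i) holds, Theorems \ref{thm:BZminimax} and \ref{thm:BZadm} show that $\pi_*$ and the pair
\eqref{BZpair} satisfy (ii) and (iii). If (i) fails, parts (a) and (b) of Theorem \ref{thm:gap}
exclude (ii) and (iii), respectively.
\end{proof}

\begin{remark}
Neither bound in \eqref{near} can be omitted from Theorem \ref{thm:gap}(a). The prior $\pi_*$ gives
an admissible minimax variance estimator for all $p$ and $n$. Lebesgue measure on $\theta$ combined
with a point mass at $\sigma^2=1$ gives the minimax estimator $X$ and the constant estimator $1$.
The latter is admissible because its risk vanishes at $\sigma^2=1$.
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:BZadm} uses the method of \citet{Blyth51}, in the spirit of
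\citet{BH82} and \citet{MS23}. The same method underlies the averaging over $\log\sigma^2$ in Lemma
\ref{lem:variance}. The constant $N=p+n$ in Theorem \ref{thm:inadm} is the divisor in the
truncation of \citet{Stein64}, and the point where $s^{N/2}m_\nu$ is largest takes the place of his
centre of shrinkage. Our negative results rest on separation and compactness. They give neither an
explicit dominating estimator nor a numerical value of $\epsilon$, and they are proved only for
the losses \eqref{losses}.
\end{remark}

\end{document}
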